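# Source inference for finished cascades: rapid mixing and linear time on typical snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhai, Wu and Xu showed that finding the most likely source of an Independent Cascade is #P-hard, and proposed a Metropolis chain without bounding its convergence. We ask how hard the problem is when the network is arbitrary but the snapshot is generated by the model. We answer this for single-source cascades observed after termination, with known edge weights. First, on every directed network, their chain has polynomial relaxation time with high probability over the cascade. Second, a different algorithm estimates the whole posterior distribution of the source within expected total variation error $\varepsilon$, using $O((n+m)/\varepsilon^2)$ operations on a network with $n$ nodes and $m$ edges. Its probability of naming the true source is within $\varepsilon$ of the best possible. Finally, we show that the relaxation time of the chain can be exponential in the worst case, and need not be polynomial in the cascade size even for typical cascades.

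**Keywords:** Social network; Source inference; Markov chain Monte Carlo; Cluster popping

## Introduction

After a rumor or a virus has stopped spreading, the set of nodes it reached is often the only evidence of where it began. The network may be very irregular. The snapshot, however, is a random outcome of the spreading process, and an inference algorithm may be able to exploit this.

Shah and Zaman [1] began the rigorous study of source inference, in the susceptible-infected model. For the Independent Cascade (IC) model [2], performance guarantees are known on trees and random graphs [3, 4]. Zhai, Wu and Xu [5] treat arbitrary weighted directed networks. They prove that exact maximum likelihood inference is #P-hard. They also propose a single-edge Metropolis chain on the subgraphs in which *some* node reaches every active node. It performs well on simulated cascades, but to our knowledge no polynomial bound on its convergence has been proved.

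For a finished cascade, the likelihood of a source is proportional to a root-to-all network reliability. The cluster-popping algorithm of Gorodezky and Pak [6] leads to an approximation of this quantity. It takes exponential time in general, and polynomial time on bi-directed graphs [7, 8]. Recently, Chen and Liu [9, Corollary C.12] gave a fully polynomial randomized approximation scheme for all directed graphs. It goes through counting common bases of two matroids, with a stated running time of $\widetilde O(N^{13}/\varepsilon^2)$ on $N$ elements. These results do not address the chain of [5]. For the related two-terminal problem, single-edge dynamics is known to be slow [10].

In this paper, we control the computation by a statistical quantity: how much better two sources explain the snapshot than one. This is a likelihood ratio, so its mean is at most one when there really is one source. We bound the relaxation time of the chain of [5] in terms of such ratios, which gives a guarantee for that algorithm on every network. We then show that when cluster popping is run *without a root*, candidate sources are resampled at rates proportional to their likelihoods. This gives nearly Bayes-optimal inference in linear time, with no assumption on the topology, the weights or the prior. The guarantee of [9] is relative and holds for every snapshot. Ours is additive and averaged over the cascade, which is what the probability of detection requires.

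## Problem formulation

### Propagation model

Let $G(V,E)$ be a loopless directed graph with $n$ nodes, $m$ edges and known weights $w_e\in(0,1]$. Each edge $e$ is *open* independently with probability $w_e$. The finished cascade from a set $U$ is the set of nodes reachable from $U$ along open edges.

Given a snapshot $A$, let $G_1(A,E_1)$ be the induced subgraph, and put $k=|A|$ and $m_1=|E_1|$. We identify its spanning subgraphs with vectors $x\in\{0,1\}^{E_1}$, and write $P$ for their product law. For $U\subseteq A$, define

$$\Omega_U=\{x \mid U \text{ reaches all of } A \text{ in } x\},\qquad R(U)=P(\Omega_U).$$

We write $R(v)$ and $R(u,v)$ without braces, and $U+v$ for $U\cup\{v\}$. The event $\Omega_U$ does not depend on edges whose heads lie in $U$. If $W(A)$ is the probability that no open edge leaves $A$, then

$$\Pr(A\mid U)=W(A)R(U).\tag{1}$$

A *cluster* of $x$ is a strong component that no open edge enters from outside. Thus $x\in\Omega_U$ exactly when every cluster meets $U$.

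### Source inference problem

Call $v$ a *candidate* if $R(v)>0$. The candidates form the unique cluster of $G_1$, and can be found in linear time. If the source $s^*$ is drawn from a known prior $\rho$, then by (1) its posterior is

$$\eta(v)\propto\rho(v)R(v),\qquad v\in A.$$

An estimator that maximizes $\eta$ has the largest possible probability of being correct.

Let $c_u$ be one plus the in-degree of $u$ in $G_1$, and let $c=\sum_u c_u=k+m_1$. For a candidate $v$, define

$$h(v)=\sum_{u\in A}c_u\frac{R(u,v)}{R(v)}.\tag{2}$$

We always have $h(v)\ge c$. The value can be exponentially large, but this is rare at the true source.

**Lemma 1.** *For every network and node $s$, the finished cascade from $s$ satisfies $\mathbb E\,h(s)\le n+m$.*

*Proof.* By (1), $\Pr(A\mid s)\,R(u,s)/R(s)=\Pr(A\mid\{u,s\})$. Hence

$$\mathbb E\,h(s)\le\sum_{u\in V}\bigl(1+\deg_G^-(u)\bigr)\sum_A\Pr(A\mid\{u,s\})=n+m.\qquad\square$$

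The case $k=1$ is trivial, so we assume $k\ge2$ below. Arithmetic operations and biased coin flips have unit cost.

## Source inference algorithm

### Basic algorithm

Let $\Omega=\bigcup_v\Omega_v$ and $\pi=P(\cdot\mid\Omega)$. The chain of [5] chooses a uniform edge of $E_1$ and proposes to flip it. A proposal $x'$ is rejected if $x'\notin\Omega$, and is otherwise accepted with probability $\min\{1,P(x')/P(x)\}$.

On the support of $\pi$, this chain is reversible. It is irreducible because edges can always be added, and aperiodic because deletions from a minimal state are rejected. Its relaxation time $t_{\rm rel}$ is the inverse of the gap between its two largest eigenvalues.

**Theorem 1.** *For every finished snapshot and every candidate $s$,*

$$t_{\rm rel}\le180\,k^2m_1^2\,h(s)^2.$$

*Consequently, for every network, source and $\delta\in(0,1)$, we have $t_{\rm rel}\le180\,k^2m_1^2(n+m)^2/\delta^2$ with probability at least $1-\delta$ over the cascade.*

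The first statement is proved in Appendix 1. The second follows from Lemma 1 and Markov's inequality.

For a finished cascade, Algorithm 3 of [5] starts the chain at $G_1$ and takes $K$ samples. It returns a node $\hat s$ for which the most samples lie in $\Omega_{\hat s}$.

**Corollary 1.** *Fix a network, a source and $\varepsilon,\delta\in(0,1)$, and let $w_{\min}=\min_e w_e$. Run this algorithm on the finished cascade with*

$$K\ge\frac{2880\,k^4m_1^2(n+m)^2}{\varepsilon^2\delta^2}\left(m_1\ln\frac1{w_{\min}}+\ln\frac{4k}{\delta}\right).$$

*With probability at least $1-\delta$ over the cascade and the chain, $\hat s$ has at least $1-\varepsilon$ times the maximum likelihood.*

*Proof.* With probability at least $1-\delta/2$, we have $t_{\rm rel}\le t^*:=720k^2m_1^2(n+m)^2/\delta^2$. Fix such a snapshot.

By the Hoeffding inequality for reversible chains [11], the frequency of an event in $K$ stationary samples deviates from its probability by at least $a$ with probability at most $2\exp(-Ka^2/t^*)$. Starting at $G_1$ multiplies this bound by at most $1/\pi(G_1)\le w_{\min}^{-m_1}$. Take $a=\varepsilon/(2k)$ and a union bound over the $k$ events $\Omega_v$. With probability at least $1-\delta/2$,

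$$\pi(\Omega_{\hat s})\ge\max_v\pi(\Omega_v)-\varepsilon/k.$$

The maximum is at least $1/k$, and $\pi(\Omega_v)\propto R(v)$. □

### A linear-time approach

To *pop* a cluster is to redraw all edges whose heads lie in it. We describe this with the usual resampling table [6, 12, 13]. For each node $u$, let $X_u^0,X_u^1,\dots$ be independent draws of the edges into $u$. A vector $N\in\mathbb Z_{\ge0}^A$ selects the subgraph $X(N)=(X_u^{N(u)})_u$. Popping a cluster $C$ of $X(N)$ replaces $N$ by $N+\mathbf 1_C$.

Call $N$ *attainable* if a sequence of pops leads from $0$ to $N$. This depends only on the entries *used by* $N$, namely the $X_u^i$ with $i<N(u)$. Put $|N|=\sum_uc_uN(u)$.

**Lemma 2.**

1. *Attainable vectors are closed under coordinatewise minimum and maximum. If $N\le N'$ are attainable, then a sequence of pops leads from $N$ to $N'$.*
2. *If $R(U)>0$, there is almost surely a greatest attainable vector $H^U$ vanishing on $U$. The subgraph $X(H^U)$ has law $P(\cdot\mid\Omega_U)$, and $\mathbb E H^U(u)=R(U+u)/R(U)-1$.*
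3. *If $v\notin U$ and $R(U+v)>0$, then $R(U)/R(U+v)$ is the probability that every attainable vector vanishing on $U$ also vanishes at $v$.*

*Proof.* Part 1 is the standard commutation argument. The clusters of a subgraph are disjoint, and whether a set is a cluster depends only on the entries of its own nodes. So if a sequence of pops meets a cluster $C$ present at its start, the first term meeting $C$ equals $C$ and can be moved to the front.

Repeating this, write any two sequences as $\sigma\sigma_1$ and $\sigma\sigma_2$, where no cluster present after $\sigma$ is met by both remainders. We claim that the remainders involve disjoint sets of nodes. Otherwise, let $C$ be the first term of $\sigma_1$ met by $\sigma_2$. We can perform $\sigma_2$ after the earlier terms of $\sigma_1$, so $C$ is a term of $\sigma_2$. Then $C$ is disjoint from those earlier terms and was already a cluster after $\sigma$, a contradiction. Hence $\sigma$ and $\sigma\sigma_1\sigma_2$ attain the minimum and the maximum. If $N\le N'$, then $\sigma_1$ is empty.

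Part 2 is known [6, 13]; see also [8, Eq. (1)]. Those results state that popping clusters disjoint from $U$ terminates almost surely with law $P(\cdot\mid\Omega_U)$, and that the expected number of pops of a set $C$ is

$$P(C\text{ is the only cluster disjoint from }U)/R(U).$$

Summing over $C\ni u$ gives $P(\Omega_{U+u}\setminus\Omega_U)/R(U)$. The terminal vector is greatest by part 1.

By part 1, the event in part 3 holds exactly when $X(H^{U+v})$ has no cluster disjoint from $U$. By part 2, this has probability $R(U)/R(U+v)$. □

Ordinary cluster popping protects a root and returns the final subgraph. Algorithm 1 protects no node and uses the pop counts instead. It finds clusters by Tarjan's depth-first search, as in Guo and He [8].

> **Algorithm 1: Source inference by popping without a root**
>
> **Input:** $G_1$, $\boldsymbol w$, prior $\rho$; budget $T>0$
> **Output:** distribution $\hat\eta$
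>
> 1. Set $N=0$. Start Tarjan's search at any node, following open edges backwards. Whenever a node is discovered, draw the edges into it afresh.
> 2. While $|N|<T$:
>    - continue the search until it completes a strong component $C$;
>    - set $N=N+\mathbf 1_C$;
>    - rewind the search to just before the first node of $C$ was discovered.
> 3. Return $\hat\eta(v)\propto\rho(v)N(v)$ on the candidates, or any distribution if all these values are zero.

The first component completed by a backward search is a cluster, so every iteration is a pop. Rewinding only removes $C$ from the search stack. Each discovery of $u$ costs $O(c_u)$, and the total of $c_u$ over all discoveries is at most $|N|+c<T+2c$. The running time is therefore always $O(T+k+m_1)$.

**Theorem 2.**

1. *Fix a finished snapshot and candidates $u,v$. Almost surely, along every infinite sequence of pops, $N(u)/N(v)\to R(u)/R(v)$.*
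2. *For every network and prior, if $A$ is the finished cascade from $s^*\sim\rho$, then Algorithm 1 satisfies*

$$\mathbb E\,d_{\rm TV}(\hat\eta,\eta)\le16\sqrt{\frac{n+m}{T}}.$$

*The expectation is over the source, the cascade and the algorithm.*

The proof is in Appendix 2. If every node chose exactly one incoming edge, clusters would be cycles, and part 1 would be a form of the Markov chain tree theorem [14].

**Corollary 2.** *In the setting of Theorem 2(2), take $T=1024(n+m)/\varepsilon^2$ with $\varepsilon\in(0,1)$, and return a maximizer of $\hat\eta$. This takes $O((n+m)/\varepsilon^2)$ time. It finds the source with probability within $\varepsilon$ of the best achievable by any estimator.*

*Proof.* Given $A$, the loss in success probability is at most $2d_{\rm TV}(\hat\eta,\eta)$. □

## Results on a binary tree

The cost of one step of the chain depends only on the snapshot, a feature emphasized in [5]. One might hope that, for typical cascades, the relaxation time is also polynomial in the snapshot size. This fails even for bounded degrees and constant weights.

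**Theorem 3.** *Take the complete binary tree of height $2\ell$, where $\ell\ge1$, with upward weights $1$ and downward weights $1/2$. With probability at least $1/2$, the finished cascade from a given leaf has $O(\log^2n)$ nodes and satisfies*

$$t_{\rm rel}\ge2^\ell-1=\Omega(\sqrt n).$$

*Proof.* The path from the source to the top, which we call the spine, is always active. At each height $i\ge1$ it has a side branch, which contains $i/2$ active nodes on average. Thus $\mathbb E k=(2\ell+1)(\ell+2)/2$, and $k\le8\,\mathbb Ek$ with probability at least $7/8$.

For a spine node of height at least $\ell$, let $Y$ count the active nodes of its side branch that are exactly $\ell$ levels below it. The branching process has offspring mean $1$ and variance $1/2$, and the branch is entered with probability $1/2$. Hence $\mathbb EY=1/2$ and $\mathbb EY^2=(\ell+1)/4$, so $\Pr(Y>0)\ge1/(\ell+1)$. There are $\ell+1$ such branches, and they are independent. With probability at least $1-\exp(-1)-1/8>1/2$, the size bound holds and one of them has $Y>0$.

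Fix such a branch, attached at depth $a\le\ell$. The distribution $\pi$ is uniform on the subgraphs whose closed edges all lie on one downward path from the top. Let $M$ be their number, and let $S$ consist of those with a closed edge whose head is in the branch. Then $|S|\ge2^a(2^\ell-1)$. Subsets of the spine give at least $2^{2\ell}$ states outside $S$. Therefore

$$\operatorname{Var}_\pi\mathbf 1_S\ge2^a(2^\ell-1)/(2M).$$

To leave $S$, a state must have exactly one closed edge with its head in the branch. There are at most $2^a(k-1)$ such states, and each leaves with probability $1/m_1=1/(2(k-1))$. The Dirichlet form of $\mathbf 1_S$ is thus at most $2^a/(2M)$, which gives the bound. □

In particular, take the spine together with a path of length $\ell$ down the other side of the top. This is a network with $3\ell+1$ nodes whose fully active snapshot has $t_{\rm rel}\ge2^\ell-1$. So a polynomial bound cannot hold for all snapshots.

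## Conclusion

For finished single-source cascades with known weights, the randomness of the cascade makes nearly optimal inference fast on every network. The chain of Zhai, Wu and Xu typically has polynomial relaxation time, and popping without a root approximates the posterior in linear time. Both proofs use the factorization (1), so they do not cover snapshots taken before termination. We have not optimized the exponents in Theorem 1 or tested Algorithm 1 experimentally.

## Appendix 1

### Proof of Theorem 1

Fix a candidate $s$ and write $h=h(s)$. We first prove a Poincaré inequality on $\Omega_s$, and then extend it to $\Omega$. Write $x^{e\to b}$ for $x$ with coordinate $e$ set to $b$, and put $\nabla_ef(x)=f(x^{e\to1})-f(x^{e\to0})$. Functions are extended arbitrarily to the whole cube.

We begin with an inequality for matroids. The idea of eliminating one pair of elements at a time, while controlling a quadratic potential, comes from recent work on counting common bases [15], and we claim no novelty for it. What matters here is that, in our application, every move charged by the inequality stays inside $\Omega_s$.

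**Lemma 3.** *Consider a matroid of rank $d+1$ on $\{a,b\}\cup\{e_i^0,e_i^1\mid1\le i\le d\}$. Let $x_1,\dots,x_d$ be independent bits with means $p_i=1-q_i$. Put $\xi_i=e_i^{x_i}$ and $\Xi=\{\xi_1,\dots,\xi_d\}$.*

*Let $I_a$, $I_b$ and $J_i$ indicate that $\Xi+a$, $\Xi+b$ and $\Xi\cup\{e_i^0,e_i^1\}$, respectively, are bases. Let $Z_a=\mathbb EI_a$ and $Z_b=\mathbb EI_b$, and let $B_i$ be the probability that $\Xi-\xi_i+a+b$ is a basis. Then every function $f$ satisfies*

$$\bigl(Z_b\mathbb E[fI_a]-Z_a\mathbb E[fI_b]\bigr)^2\le Z_aZ_b\Bigl(\sum_iB_i\Bigr)\sum_ip_iq_i\,\mathbb E[J_i(\nabla_if)^2].$$

*Proof.* We use the following facts from [16]. The basis generating polynomial $F$ of a matroid is Lorentzian. This property is preserved by nonnegative linear substitutions, by derivatives in nonnegative directions, and by taking the multi-affine part. The Hessian of a Lorentzian quadratic has at most one positive eigenvalue.

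The case $d=0$ is trivial. Read each indicator as the corresponding coefficient of $F$. Replace $F(y)$ by the multi-affine part of $F(y+\epsilon(\sum_jy_j)\mathbf 1)$, which tends to $F$ as $\epsilon\downarrow0$. By continuity, we may thus assume that all multi-affine coefficients of degree $d+1$ are positive, and also that $0<p_i<1$.

Identify elements with coordinate vectors, and let $\langle v_0,\dots,v_d\rangle=\partial_{v_0}\cdots\partial_{v_d}F$. This symmetric multilinear form vanishes when an element is repeated. For $\bar e_i=p_ie_i^1+q_ie_i^0$ and $\tilde e_i=p_ie_i^1-q_ie_i^0$, it follows that

$$\langle\tilde e_i,\bar e_i,\dots\rangle=0,\qquad\langle\tilde e_i,\xi_i,\dots\rangle=(p_i-x_i)\langle e_i^0,e_i^1,\dots\rangle.\tag{3}$$

The bilinear form

$$\beta_i(y,z)=\langle y,z,\xi_1,\dots,\xi_{i-1},\bar e_{i+1},\dots,\bar e_d\rangle$$

has at most one positive eigenvalue. Moreover,

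$$\beta_i(\bar e_i,\bar e_i)=-\beta_i(\tilde e_i,\tilde e_i)=2p_iq_i\,\mathbb E[J_i\mid x_1,\dots,x_{i-1}]>0.$$

Set $z_0=Z_ba-Z_ab$ and $z_i=z_{i-1}+\alpha_i\tilde e_i$, where $\alpha_i$ is chosen so that $\beta_i(z_i,\tilde e_i)=0$. Both $\alpha_i$ and $z_i$ depend only on $x_1,\dots,x_{i-1}$.

We claim that $\beta_i(z_{i-1},\bar e_i)=0$. For $i=1$ the value is $Z_bZ_a-Z_aZ_b$. If the claim holds for $i$, then by (3) the vector $z_i$ is $\beta_i$-orthogonal to both $\bar e_i$ and $\tilde e_i$, and hence to $\xi_i$. This is the claim for $i+1$. At $i=d$ it says that $\langle z_d,\xi_1,\dots,\xi_d\rangle=0$, which by (3) reads

$$Z_bI_a-Z_aI_b=\sum_i\alpha_i(x_i-p_i)J_i.\tag{4}$$

Since $z_i$ is orthogonal to $\bar e_i$ and $\beta_i(\bar e_i,\bar e_i)>0$, we have $\beta_i(z_i,z_i)\le0$. Therefore

$$\beta_i(z_{i-1},z_{i-1})\le\alpha_i^2\beta_i(\tilde e_i,\tilde e_i).$$

Average the left side over $x_{i-1},\dots,x_1$ in that order. Averaging over $x_j$ replaces $\xi_j$ by $\bar e_j$, after which (3) lets us replace $z_j$ by $z_{j-1}$. The result is $\langle z_0,z_0,(\bar e_j)_{j\ne i}\rangle=-2Z_aZ_bB_i$. Hence

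$$p_iq_i\,\mathbb E[\alpha_i^2J_i]\le Z_aZ_bB_i.\tag{5}$$

Neither $\alpha_i$ nor $J_i$ depends on $x_i$. Multiplying (4) by $f$ and taking expectations therefore gives $\sum_ip_iq_i\mathbb E[\alpha_iJ_i\nabla_if]$ on the right. The Cauchy–Schwarz inequality and (5) finish the proof. □

For weights $p\in(0,1]^{E_1}$, put $q_e=1-p_e$. Let $P_p$, $R_p$ and $h_p$ denote $P$, $R$ and $h(s)$ computed with these weights. Put $\pi_p=P_p(\cdot\mid\Omega_s)$, and let $x_{-e}$ denote all coordinates except $e$. Define

$$\begin{aligned}\mathcal E_p(f)&=\sum_e\mathbb E_{\pi_p}\operatorname{Var}_{\pi_p}(f\mid x_{-e})\\&=\frac1{R_p(s)}\sum_ep_eq_e\,\mathbb E_{P_p}\bigl[\mathbf 1(x^{e\to0}\in\Omega_s)(\nabla_ef)^2\bigr].\end{aligned}\tag{6}$$

**Lemma 4.** *If the tail of $e$ is reachable from $s$ along edges of $p$-weight $1$, then*

$$\operatorname{Var}_{\pi_p}\bigl(\mathbb E_{\pi_p}[f\mid x_e]\bigr)\le2h_p\,\mathcal E_p(f).$$

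*Proof.* Introduce real variables $\phi_u$ for $u\in A$ and $y_g$ for $g\in E_1$. For each edge $g=(i,j)$, define the linear forms

$$g^0=y_g,\qquad g^1=y_g-\phi_i+\phi_j.$$

Let $\mathcal L$ consist of $\phi_s$ and the forms $\lambda_u=\sum_{g\text{ into }u}y_g$ for $u\ne s$. Note that

$$\lambda_u-\sum_{g\text{ into }u}g^{x_g}=\sum_{(i,u)\text{ open}}(\phi_i-\phi_u).\tag{7}$$

We need two facts.

(a) *If $\mathcal L$ together with the forms $g^{x_g}$, for all $g$ with head different from $v$, is linearly independent, then $x\in\Omega_{\{s,v\}}$.* Otherwise, let $C$ be the set of nodes not reached from $\{s,v\}$. The $|C|$ forms (7) with $u\in C$ involve only $\phi|_C$ and vanish on constants, so they are dependent.

(b) *The family $\mathcal L\cup\{g^{x_g}\mid g\in E_1\}$ is a basis of the space of forms exactly when $x\in\Omega_s$.* Necessity follows from (a) with $v=s$. Conversely, let $x\in\Omega_s$. At a common zero of the family, (7) says that each $\phi_u$ with $u\ne s$ is the average over its open in-neighbors. Following paths back to $s$ shows that the maximum and minimum of $\phi$ both equal $\phi_s=0$. Then $y=0$ too. The family has $k+m_1$ members, so it is a basis.

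Modulo the span of $\mathcal L$, the forms $g^0,g^1$ thus define a matroid of rank $m_1$. Apply Lemma 3 with $a=e^1$, $b=e^0$ and the function $f^1(x)=f(x^{e\to1})$. Expectations below are under $P_p$. By (b), $I_a$ and $I_b$ indicate $x^{e\to1}\in\Omega_s$ and $x^{e\to0}\in\Omega_s$. Put $Z=R_p(s)=p_eZ_a+q_eZ_b$. We may assume $q_eZ_b>0$, since otherwise $x_e$ is constant under $\pi_p$.

Let $j$ be the head of $e$, and let $g\ne e$. If $J_g=1$, then (a) gives $x^{g\to0}\in\Omega_{\{s,j\}}$. When $q_g>0$, the edge $g$ is not on the weight-one path to the tail of $e$. In that case, almost surely,

$$J_g=1\ \Longrightarrow\ x^{e\to1,\,g\to0}\in\Omega_s.\tag{8}$$

Also by (a), the event defining $B_g$ implies $x^{e\to0}\in\Omega_{\{s,\operatorname{head}(g)\}}$. Thus $q_eB_g\le R_p(s,\operatorname{head}(g))$. Similarly $Z_a\le R_p(s,j)$. By (2),

$$q_e\sum_gB_g\le h_pZ,\qquad Z_a\le h_pZ.\tag{9}$$

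Let $f_1$ and $f_0$ be the means of $f$ under $\pi_p$ given $x_e=1$ and $x_e=0$. Let $f'=\mathbb E[f^1I_b]/Z_b$. The variance to be bounded is $\kappa(f_1-f_0)^2$, where $\kappa=p_eq_eZ_aZ_b/Z^2$. Lemma 3 and (9) give

$$\kappa(f_1-f')^2\le h_p\,\frac{p_e}{Z}\sum_{g\ne e}p_gq_g\,\mathbb E[J_g(\nabla_gf^1)^2].$$

By (8), this is at most $h_p$ times the sum of the terms $g\ne e$ in (6). Jensen's inequality and (9) give

$$\kappa(f'-f_0)^2\le h_p\,\frac{p_eq_e}{Z}\,\mathbb E[I_b(\nabla_ef)^2],$$

which is $h_p$ times the remaining term. Now use $(f_1-f_0)^2\le2(f_1-f')^2+2(f'-f_0)^2$. □

We will reveal edges outward from $s$. Conditioning edges to be closed could make $h_p$ exponentially large. The next lemma shows that lowering their weights by a factor of at most $k$ does not.

**Lemma 5.** *Let $s\in U$, and suppose that $s$ reaches all of $U$ along edges of $p$-weight $1$. Suppose that $w_e/k\le p_e\le w_e$ on edges from $U$ to $A\setminus U$, and that $p_e=w_e$ on edges inside $A\setminus U$. Then $h_p\le kh$.*

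*Proof.* We have $R_p(s)=R_p(U)$ and $R_p(s,v)=R_p(U+v)$. For $v\in U$ their ratio is $1$. It therefore suffices to show, for $v\notin U$, that

$$\frac{R_p(U)}{R_p(U+v)}\ge\frac1k\,\frac{R(U)}{R(U+v)}\ge\frac1k\,\frac{R(s)}{R(s,v)}.$$

The second inequality holds because the event in Lemma 2(3) increases with $U$.

For the first, only the table entries of nodes outside $U$ matter. Obtain the $p$-table from the $w$-table by retaining each open edge $e$ from $U$ independently with probability $p_e/w_e\ge1/k$. In either table, an attainable vector vanishing on $U$ is the same as a vector attainable in $G_1-U$ whose used entries contain no open edge from $U$.

If no attainable vector of $G_1-U$ is positive at $v$, the event of Lemma 2(3) holds in both tables. Otherwise, by Lemma 2(1), there is a least such vector. The event then holds exactly when one of its used entries contains an open edge from $U$. If the $w$-table has such an edge, it is retained with probability at least $1/k$. □

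The next proof uses a martingale decomposition of the variance, in the style of localization schemes [17].

**Lemma 6.** *Every $f$ satisfies $\operatorname{Var}_{\pi_w}f\le9km_1h\,\mathcal E_w(f)$.*

*Proof.* Draw $x\sim\pi_w$, and independently *hide* each edge with probability $1/k$. Start with $U=\{s\}$. As long as there is an unqueried edge from $U$ to $A\setminus U$, query the first one in a fixed order. The answer is yes if the edge is open and not hidden, and in that case its head joins $U$.

Given the answers so far, $x$ has law $\pi_p$. Here $p_e=w_e$ for an unqueried edge, $p_e=1$ after a yes, and

$$p_e=\frac{w_e/k}{1-w_e+w_e/k}\in[w_e/k,\,w_e]$$

after a no. Lemma 5 gives $h_p\le kh$ at every stage. Further conditioning decreases expected conditional variance, so the first line of (6) gives $\mathbb E\,\mathcal E_p(f)\le\mathcal E_w(f)$ after any fixed number of steps.

The answer to a query at $e$ is a function of $x_e$ and an independent coin. By Jensen's inequality and Lemma 4, the resulting increment of $\mathbb E[f\mid\text{answers}]$ has conditional second moment at most $2kh\,\mathcal E_p(f)$. There are at most $m_1$ queries. Hence

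$$\operatorname{Var}_{\pi_w}f\le2km_1h\,\mathcal E_w(f)+\mathbb E\operatorname{Var}(f\mid\text{all answers}).$$

If the search ends with $U=A$, then $\pi_p$ is a product measure. By the Efron–Stein inequality, this case contributes at most $\mathcal E_w(f)$ to the last term.

For any fixed $x\in\Omega_s$, the search without hiding reaches all of $A$ with $k-1$ positive answers. None of these edges is hidden with probability $(1-1/k)^{k-1}>1/3$, and then the actual search is the same. So the case $U\ne A$ contributes at most

$$\mathbb E\bigl[\mathbf 1(U\ne A)(f-\mathbb E_{\pi_w}f)^2\bigr]\le\tfrac23\operatorname{Var}_{\pi_w}f.$$

Thus $\operatorname{Var}_{\pi_w}f\le3(2km_1h+1)\mathcal E_w(f)$, which implies the lemma. □

It remains to handle the other roots, whose values of $h$ may be much larger. We use an auxiliary walk that extends the spanning tree chain of [14, 18, 19].

Its states are the pairs $(x,t)$ with $x\in\Omega_t$ and $P(x)>0$. Such an $x$ has a unique cluster $\mathcal C(x)$, which consists of its roots. Consider the backward depth-first search of $x$ from $s$, with a fixed edge order. It discovers the nodes of $\mathcal C(x)$ consecutively. One step of the walk has two parts:

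1. Redraw the edges into $t$, obtaining $x'$. The node $t$ remains a root.
2. Replace $t$ by its cyclic successor in the discovery order of $\mathcal C(x')$.

The first part preserves the measure $\nu(x,t)=P(x)$, because $\Omega_t$ does not depend on the redrawn edges. The second preserves it because it permutes $\mathcal C(x')$.

**Lemma 7.** *From any state, the walk reaches $\{t=s\}$ in expected time at most $kh$.*

*Proof.* Let $D$ be the set of nodes discovered before $t$. It is empty exactly when $t=s$. Redrawing the edges into $t$ does not change the search up to the discovery of $t$. So a step replaces $D$ by $D+t$, unless $t$ is the last node of $\mathcal C(x')$. In that case $D$ becomes $(D+t)\setminus\mathcal C(x')$, and we say that $\mathcal C(x')$ is *erased*.

Start with $D=D_0\ne\varnothing$, so that $s\in D_0$. Run the walk until a cluster meeting $D_0$ is erased, taking successive redraws from a fresh table. Let $N(u)$ count the erasures of $u$. During this phase, a node $u\notin D$ has been redrawn $N(u)$ times. A node $u\in D\setminus D_0$ has been redrawn $N(u)+1$ times, so its current entry is $X_u^{N(u)}$.

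Each erased cluster disjoint from $D_0$ is therefore a cluster of $X(N)$. Until the final erasure, $N$ is attainable and $N(s)=0$, so $N\le H^{\{s\}}$. The phase thus lasts at most $\sum_u(H^{\{s\}}(u)+1)$ steps. By Lemma 2(2), this has mean at most $h$.

The last erased cluster is a final segment of the discovery order of $D+t$, and it meets the initial segment $D_0$. So the phase ends with $D\subsetneq D_0$. There are at most $k$ phases, and the strong Markov property completes the proof. □

*Proof of Theorem 1.* Subtract a constant so that $\mathbb E_{\pi_w}f=0$, and put

$$\mathcal D=\sum_ew_e(1-w_e)\,\mathbb E_P\bigl[\mathbf 1(x^{e\to0}\in\Omega)(\nabla_ef)^2\bigr].$$

Lemma 6 and (6) give

$$\mathbb E_P[\mathbf 1_{\Omega_s}f^2]\le9km_1h\,\mathcal D.\tag{10}$$

Let $L=\lceil2kh\rceil$, so that $L+1\le3kh$. By Lemma 7, from any state the auxiliary walk $(x_i,t_i)$ reaches $\{t=s\}$ by time $L$ with probability at least $1/2$. On this event,

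$$f(x_0)^2\le2\sum_{i=0}^L\mathbf 1(t_i=s)f(x_i)^2+2L\sum_{i=0}^{L-1}\bigl(f(x_{i+1})-f(x_i)\bigr)^2.$$

Integrate with the invariant initial measure $\nu$. By the Efron–Stein inequality for the edges into $t$, each squared increment has integral at most

$$2\sum_t\sum_{e\text{ into }t}w_e(1-w_e)\,\mathbb E_P[\mathbf 1_{\Omega_t}(\nabla_ef)^2]\le2\mathcal D.$$

Every $x\in\Omega$ has at least one root, so with (10) we obtain

$$\mathbb E_P[\mathbf 1_\Omega f^2]\le4(L+1)\,\mathbb E_P[\mathbf 1_{\Omega_s}f^2]+8L^2\mathcal D\le180k^2m_1h^2\,\mathcal D.$$

The left side is at least $P(\Omega)\operatorname{Var}_\pi f$. Since $\min\{w_e,1-w_e\}\ge w_e(1-w_e)$, the Dirichlet form of the Metropolis chain is at least $\mathcal D/(m_1P(\Omega))$. The variational formula for the spectral gap gives the theorem. □

## Appendix 2

### Proof of Theorem 2

Fix the snapshot and a candidate $v$. Write $h=h(v)$ and

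$$\mu=\mu_v=\frac{\sum_uc_uR(u)}{R(v)}.$$

*Renewals.* Let $Q_j$ be the least attainable vector whose coordinate at $v$ is at least $j$. By parts 1 and 3 of Lemma 2, with $U=\varnothing$, the vector $Q_1$ exists almost surely.

The event $Q_j=N$ depends only on the entries used by $N$. So the table shifted by $Q_j$ is fresh and independent of the used entries. By Lemma 2(1), the attainable vectors above $Q_j$ are exactly $Q_j$ plus the attainable vectors of the shifted table. By induction, all $Q_j$ exist, $Q_j(v)=j$, and $S_j=|Q_j|$ is a sum of $j$ independent copies of $S_1$.

Likewise, the greatest attainable vector with value $j$ at $v$ is $Q_j+H_j$, where $H_j$ has the law of $H^{\{v\}}$. Lemma 2(2) gives $\mathbb E|H_j|\le h$. Every attainable $N$ satisfies

$$N(v)\ge j\ \Rightarrow\ |N|\ge S_j,\qquad N(v)\le j\ \Rightarrow\ |N|\le S_j+|H_j|.\tag{11}$$

For the second implication, take the coordinatewise maximum of $N$ and $Q_j$.

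*Moments.* We claim that

$$\mathbb ES_1=\mu,\qquad\mathbb ES_1^2\le2\mu h.\tag{12}$$

For $\theta>0$, add a node $o$ with an edge of weight $1-\exp(-\theta c_u)$ to each $u\in A$. Let $M$ be the random set of heads of the open edges from $o$. Apply Lemma 2(3) to the enlarged network with $U=\{o\}$. Its event holds exactly when some entry used by $Q_1$ contains an open edge from $o$. Therefore

$$1-\mathbb E\exp(-\theta S_1)=\frac{\mathbb E R(M)}{\mathbb E R(M+v)}.\tag{13}$$

For $B\subseteq A$, we have $\Pr(M=B)=\exp(-\theta c)\prod_{u\in B}(\exp(\theta c_u)-1)$. Cancel the factor $\exp(-\theta c)R(v)$ from the numerator and denominator of (13). As $\theta\downarrow0$, the denominator becomes $1+\theta h+O(\theta^2)$. Since $R(\varnothing)=0$, the numerator becomes $\theta\mu+O(\theta^2)$, and it is at least $\theta\mu$.

So the right side of (13) equals $\theta\mu+O(\theta^2)$ and is at least $\theta\mu-\theta^2\mu h-O(\theta^3)$. Dividing by $\theta$ and using monotone convergence gives $\mathbb ES_1=\mu$. It follows that

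$$\mathbb E\,\frac{\exp(-\theta S_1)-1+\theta S_1}{\theta^2}\le\mu h+O(\theta).$$

Fatou's lemma gives the second part of (12).

*Part 1.* Almost surely $S_j/j\to\mu$. Also $|H_j|/j\to0$ by the Borel–Cantelli lemma, because the $|H_j|$ are identically distributed and integrable. By (11), along every infinite sequence of pops we have $N(v)\to\infty$ and $|N|/N(v)\to\mu_v$. Since $\mu_v\propto1/R(v)$, part 1 follows.

*Part 2.* Let $N$ be the final vector of Algorithm 1, so that $T\le|N|<T+c$. Put $r_v=\mu_vN(v)/T$. Lorden's inequality [20] states that

$$\mathbb E\min\{j\mid S_j>t\}\le t/\mu+\mathbb ES_1^2/\mu^2.$$

Taking $t=T+c$, and using (11), (12) and $c\le h$, we obtain

$$\mathbb E\,r_v\le1+3h/T.\tag{14}$$

For $0<a<1$, let $j=\lfloor(1-a)T/\mu\rfloor$. If $r_v\le1-a$, then (11) gives $S_j-j\mu+|H_j|\ge aT$. By (12), $\operatorname{Var}S_j\le2Th$. The inequalities of Chebyshev and Markov give

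$$\Pr(r_v\le1-a)\le\frac{8h}{a^2T}+\frac{2h}{aT}\le\frac{10h}{a^2T}.$$

Integrating the minimum of this bound and $1$ gives $\mathbb E(1-r_v)_+\le2\sqrt{10h/T}$. Together with (14),

$$\mathbb E|r_v-1|\le\frac{3h(v)}T+13\sqrt{\frac{h(v)}T}.\tag{15}$$

On the candidates, $\rho(v)N(v)$ is proportional to $\eta(v)r_v$. Normalizing the latter vector changes it by $|1-\sum_v\eta(v)r_v|$ in $\ell_1$ norm. Hence

$$d_{\rm TV}(\hat\eta,\eta)\le\sum_v\eta(v)|r_v-1|.$$

This also holds when the vector is zero, because the right side is then $1$.

Put $\bar h=\sum_v\eta(v)h(v)$, summing over candidates. By (15) and Jensen's inequality,

$$\mathbb E\bigl[d_{\rm TV}(\hat\eta,\eta)\mid A\bigr]\le\min\Bigl\{1,\ 3\bar h/T+13\sqrt{\bar h/T}\Bigr\}\le16\sqrt{\bar h/T}.$$

Finally, $\bar h=\mathbb E[h(s^*)\mid A]$, so Lemma 1 gives $\mathbb E\bar h\le n+m$. One more application of Jensen's inequality proves part 2. □
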